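# A short proof of the pseudo-consistency of a wavelet estimator of density smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dziedziul and Ćmiel showed that the Besov smoothness parameter $s_p^*$ of a bounded, compactly supported density is almost surely the lower limit of an estimator built from empirical wavelet coefficients. Here $2\le p\le\infty$, the wavelet is compactly supported and $r$-regular, $0<s_p^*<r$, and level $j$ uses $n\asymp 2^{2j(r-1/p+1)}$ observations. We deduce this theorem from the convergence of a single random series. The density need not be bounded or compactly supported. We also reprove strong consistency for compactly supported piecewise-smooth densities with a jump in a derivative of order less than $r$, and we remove the numerically verified condition on the wavelet that was required there.

**Mathematics Subject Classification.** 62G05, 62G07.

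**Keywords and phrases.** Smoothness parameter, Besov spaces, wavelets, strong consistency.

## 1. Introduction

For $1\le p\le\infty$, the smoothness parameter of a function $f$ on $\mathbb R$ is the point at which $f$ leaves the scale of Besov spaces:
$$
s_p^*=s_p^*(f)=\sup\{s>0: f\in B^s_{p\infty}\},\qquad \sup\emptyset=0. \tag{1.1}
$$

Its estimation from a sample with density $f$ was studied by Dziedziul, Kucharska and Wolnik [5] for $p=2$ and the Haar basis, and by Meller and Jarzębkowska [9] for $p=2$ and spline wavelets. Dziedziul and Ćmiel [4] treated $2\le p\le\infty$ and compactly supported $r$-regular wavelets. Their main result ([4], Thm. 4.1) concerns bounded, compactly supported densities with $0<s_p^*<r$. It says that the estimator (4.1) below is *pseudo-consistent*: its lower limit is almost surely $s_p^*$.

The only earlier proof that we know is the one in [4]. It first establishes a formula for the true coefficients and then transfers the two inequalities in that formula separately. Each transfer needs tail estimates and the Borel–Cantelli lemma, one of them runs along a subsequence, and the resulting events are intersected over countably many exponents.

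We apply probability only once, to the sampling error. Almost surely this error decays like the coefficients of a function smoother than $f$, so adding it does not change the critical exponent. The second moment method and the comparison of $l^p$ with $l^2$ are retained from [4]. We bound the variance by the standard inequality $\sum_k\psi_{jk}^2\le A2^j$, which also appears in [1], and this makes the boundedness and support assumptions unnecessary.

For piecewise-smooth densities the lower limit is a limit ([4], Cor. 4.2). That result requires an additional condition on the wavelet, which is checked in [4] by numerical computation for DB2–DB20. The subsequent paper [1] quotes the result and keeps the condition. We show that it can be dropped, because at no level can all the wavelet coefficients of a truncated power of degree less than $r$ vanish (Lem. 3.1). We have not found this lemma in the literature. Related non-vanishing properties, for point values of wavelets across several levels, are studied in [6, 11].

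Section 2 fixes the notation and Section 3 deals with piecewise-smooth functions. Section 4 contains the main theorem and two corollaries. The proof of the main theorem does not use Section 3.

## 2. The smoothness parameter

Throughout, $r\ge1$ is an integer, and $\phi,\psi$ are a real, compactly supported scaling function and wavelet of an $r$-regular orthonormal multiresolution analysis (see [10], Sect. 2.2). In particular, they are of class $C^{r-1}$. We write
$$
\phi_{jk}(x)=2^{j/2}\phi(2^jx-k),\qquad \psi_{jk}(x)=2^{j/2}\psi(2^jx-k),\qquad \beta_{jk}=\langle f,\psi_{jk}\rangle=\int_{\mathbb R}f\psi_{jk}.
$$
The $l^p$ norm of $\beta_{j\cdot}=(\beta_{jk})_{k\in\mathbb Z}$ is denoted by $\|\beta_{j\cdot}\|_p$, and we abbreviate
$$
\gamma=\frac12-\frac1p .
$$
Since $\psi$ is bounded and compactly supported, $A=\sup_x\sum_k\psi(x-k)^2$ is finite, and
$$
\sum_{k\in\mathbb Z}\psi_{jk}(x)^2\le A2^j\qquad\text{for all }x. \tag{2.1}
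$$

We start from the same classical description of Besov spaces as [4] (see [7], Chapt. 9). For $0<s<r$ and $f\in L^p(\mathbb R)$, with $f$ bounded and continuous if $p=\infty$,
$$
f\in B^s_{p\infty}\iff \|\beta_{j\cdot}\|_p=O\big(2^{-j(s+\gamma)}\big)\quad\text{as }j\to\infty. \tag{2.2}
$$
For such $f$, the scaling coefficients and each $\beta_{j\cdot}$ belong to $l^p$ automatically, by Hölder's inequality.

Finally, for any numbers $b_j\ge0$, with $\log_20=-\infty$,
$$
\liminf_{j\to\infty}\frac{-\log_2b_j}{j}=\sup\{u\in\mathbb R: b_j=O(2^{-ju})\}. \tag{2.3}
$$
Indeed, if $b_j=O(2^{-ju})$, then the left side is at least $u$. If the left side exceeds $u$, then $b_j\le2^{-ju}$ for large $j$. This is the Cauchy–Hadamard formula in logarithmic form (here an empty supremum is $-\infty$). Its use for Besov exponents is well known; compare [8] and [4], Theorem 2.1.

## 3. Piecewise-smooth functions

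This section is needed only for Corollary 4.4. We will use the moment condition ([2], Cor. 5.5.2)
$$
\int_{\mathbb R}x^l\psi(x)\,\mathrm dx=0,\qquad 0\le l<r. \tag{3.1}
$$

For a locally square integrable $g$, let $P_jg=\sum_k\langle g,\phi_{jk}\rangle\phi_{jk}$. The sum is locally finite, and its values on a bounded interval depend only on the values of $g$ on a larger bounded interval. Hence the usual $L^2$ relations remain valid:
$$
\langle g-P_0g,\phi_{0k}\rangle=0,\qquad P_{j+1}g-P_jg=\sum_k\langle g,\psi_{jk}\rangle\psi_{jk},\qquad P_jg\to g\ \text{ in }L^2_{\rm loc}.
$$
Together with (3.1), they give $P_0g=g$ for every polynomial $g$ of degree less than $r$.

Write $x_+^m=x^m\mathbb 1_{\{x>0\}}$.

**Lemma 3.1.** *Let $0\le m<r$ be an integer. For every $t\in\mathbb R$ there is $k\in\mathbb Z$ such that*
$$
\int_{\mathbb R}(x-t)_+^m\,\psi(x-k)\,\mathrm dx\ne0 .
$$

*Proof.* Put $u(x)=(x-t)_+^m$ and $v(x)=(x-t)^m-u(x)$, so that $uv=0$. Suppose that $\langle u,\psi_{0k}\rangle=0$ for all $k$. By (3.1) the same holds for $v$, and so
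$$
P_0u=P_1u,\qquad P_0v=P_1v .
$$
Let $I_k$ be the smallest closed interval containing $\operatorname{supp}\phi_{0k}$, and let $L$ be its length. Each $\phi_{1k}$ is supported in an interval of length $L/2$. It contributes to $P_1u$ only if that interval meets $(t,\infty)$, and to $P_1v$ only if it meets $(-\infty,t)$. Therefore
$$
\operatorname{supp}P_0u\subset(t-L/2,\infty),\qquad \operatorname{supp}P_0v\subset(-\infty,t+L/2). \tag{3.2}
$$

Let $u_k=\langle u,\phi_{0k}\rangle$ and $v_k=\langle v,\phi_{0k}\rangle$. If $u_k\neq0$, there is a least index $l\le k$ with $u_l\ne0$. Near the left endpoint of $I_l$ we have $P_0u=u_l\phi_{0l}$, so this endpoint belongs to $\operatorname{supp}P_0u$. By (3.2), $I_k\subset(t-L/2,\infty)$. Symmetrically, $v_k\ne0$ implies $I_k\subset(-\infty,t+L/2)$. A closed interval of length $L$ cannot satisfy both inclusions, so
$$
u_kv_k=0\qquad\text{for all }k.
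$$

Since $P_0(u+v)=u+v$, we may put $w=u-P_0u=P_0v-v$. By (3.2), $w$ has compact support. It is orthogonal to every $\phi_{0k}$, hence to $P_0v$. Thus
$$
\int_{\mathbb R}w^2=\langle w,P_0v-v\rangle=-\langle w,v\rangle=\langle P_0u,v\rangle=\sum_ku_kv_k=0 .
$$
So $u$ agrees almost everywhere with $P_0u\in C^{r-1}\subset C^m$. This is impossible, because $u^{(m)}$ has a jump at $t$. □

We call a compactly supported function $f$ *piecewise-smooth of index $m$* if there are points $a_1<\dots<a_q$ such that:

- $f$ is $C^{m+1}$, up to the endpoints, on each interval into which these points divide $\mathbb R$;
- $f\in C^{m-1}(\mathbb R)$ if $m\ge1$;
- the numbers $d_i=\big(f^{(m)}(a_i^+)-f^{(m)}(a_i^-)\big)/m!$ are not all zero.

This covers the functions of [4], Corollary 3.3 and Remark 3.5. As in [4], we isolate the singularities by subtracting truncated powers.

**Corollary 3.2.** *Let $f$ be piecewise-smooth of index $m<r$. There are $C_1,C_2>0$ such that, for all large $j$ and all $1\le p\le\infty$,*
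$$
C_1\le 2^{j(m+1/2)}\|\beta_{j\cdot}\|_p\le C_2 . \tag{3.3}
$$
*In particular, $s_p^*(f)=m+1/p$ for $1<p\le\infty$.*

*Proof.* The function $G(t)=\int(x-t)_+^m\psi(x)\,\mathrm dx$ is continuous, and it has compact support by (3.1). Hence $\max_k|G(t-k)|$ is continuous and periodic in $t$. By Lemma 3.1 its minimum $\delta$ is positive.

The function $f-\sum_id_i(\cdot-a_i)_+^m$ has a Lipschitz $m$-th derivative (if $m=0$, after a change of its values at the $a_i$). On $\operatorname{supp}\psi_{jk}$ it therefore differs from a polynomial of degree at most $m$ by $O(2^{-j(m+1)})$. Using (3.1), the bound $\int|\psi_{jk}|=O(2^{-j/2})$ and a change of variables, we get, uniformly in $k$,
$$
2^{j(m+1/2)}\beta_{jk}=\sum_{i=1}^qd_i\,G(2^ja_i-k)+O(2^{-j}).
$$
Summing absolute values over the $O(2^j)$ indices with $\beta_{jk}\ne0$ gives the upper bound in (3.3) for $p=1$. For large $j$, each $k$ gives at most one nonzero term in the sum over $i$, so
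$$
2^{j(m+1/2)}\|\beta_{j\cdot}\|_\infty\ge\delta\max_i|d_i|-O(2^{-j}).
$$
Now (3.3) follows from $\|\cdot\|_\infty\le\|\cdot\|_p\le\|\cdot\|_1$.

For $p>1$ we have $m+1/p<r$, and the value of $s_p^*$ is read off from (2.2). The one exception is $m=0$, $p=\infty$, where $f$ is discontinuous and $s_\infty^*=0$ by (1.1). □

## 4. Estimation

Let $X_1,X_2,\dots$ be independent random variables with a common density $f$. For $j,n\ge1$, the estimator of [4] is
$$
\hat s(j,n)=\frac{-\log_2\|\hat\beta_{j\cdot}(n)\|_p}{j}+\frac1p-\frac12,\qquad\text{where}\quad \hat\beta_{jk}(n)=\frac1n\sum_{i=1}^n\psi_{jk}(X_i). \tag{4.1}
$$

**Theorem 4.1.** *Let $2\le p\le\infty$ and let $f$ be any density with $0<s_p^*<r$. Let $n_j$ be integers such that $n_j\ge c\,2^{2j(r-1/p+1)}$ for some $c>0$. Then*
$$
\liminf_{j\to\infty}\hat s(j,n_j)=s_p^*\qquad\text{almost surely.}
$$

*Proof.* Let $e_j=\|\hat\beta_{j\cdot}(n_j)-\beta_{j\cdot}\|_p$. Since $p\ge2$ and $\mathbf E\hat\beta_{jk}(n_j)=\beta_{jk}$, inequality (2.1) gives
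$$
\mathbf Ee_j^2\le\sum_k\operatorname{Var}\hat\beta_{jk}(n_j)\le\frac1{n_j}\,\mathbf E\sum_k\psi_{jk}(X_1)^2\le\frac{A2^j}{n_j}\le\frac Ac\,2^{-2j(r+\gamma)}. \tag{4.2}
$$
Fix $t\in(s_p^*,r)$. By (4.2) the series $\sum_j2^{2j(t+\gamma)}e_j^2$ has finite expectation. Hence, almost surely, it converges and
$$
e_j=O\big(2^{-j(t+\gamma)}\big). \tag{4.3}
$$
On this event, the triangle inequality and (2.2) give, for every $s\in(0,t]$,
$$
\|\hat\beta_{j\cdot}(n_j)\|_p=O\big(2^{-j(s+\gamma)}\big)\iff\|\beta_{j\cdot}\|_p=O\big(2^{-j(s+\gamma)}\big)\iff f\in B^s_{p\infty}.
$$
So the bound on the left holds for $s<s_p^*$. It fails for $s_p^*<s\le t$, and therefore for all $s>s_p^*$. By (2.3) this is the assertion. □

**Remark 4.2.** Theorem 4.1 of [4] is the case in which $f$ is bounded and compactly supported and $n_j\asymp2^{2j(r-1/p+1)}$. Note also that the derivation of (4.3) is valid for every density and every fixed $t<r$.

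The proof in [4], like the one above, uses one sample size for each level. The statement there also mentions the rule
$$
j(n)=\Big\lfloor\frac{\log_2n}{2(r-1/p+1)}\Big\rfloor,
$$
under which many sample sizes share a level. The result remains true when $n$ runs through all integers.

**Corollary 4.3.** *Let $2\le p\le\infty$ and let $f$ be any density with $0<s_p^*<r$. Then*
$$
\liminf_{n\to\infty}\hat s(j(n),n)=s_p^*\qquad\text{almost surely.}
$$

*Proof.* The sample means $\bar Y_n$ of i.i.d. square integrable variables $Y_i$ form a reverse martingale. Doob's $L^2$ inequality ([3], Sects. 4.4 and 4.7) therefore gives
$$
\mathbf E\sup_{n\ge N}(\bar Y_n-\mathbf EY_1)^2\le4\operatorname{Var}\bar Y_N .
$$
Apply this to each coefficient $\hat\beta_{jk}$, with $N=N_j=\lceil2^{2j(r-1/p+1)}\rceil$, and sum over $k$. We obtain the bound (4.2), with $4A$ in place of $A/c$, for
$$
e_j^*=\sup_{n\ge N_j}\|\hat\beta_{j\cdot}(n)-\beta_{j\cdot}\|_p .
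$$
Hence $e_j^*$ satisfies (4.3) almost surely. On this event the conclusion of Theorem 4.1 holds for all sequences $n_j\ge N_j$ at once. It remains to choose $n_j$ minimizing $\hat s(j,n)$ over the finite, nonempty set $\{n:j(n)=j\}$. □

The same error bound gives Corollary 4.2 of [4], now for every compactly supported $r$-regular wavelet basis.

**Corollary 4.4.** *Let $2\le p\le\infty$, let the density $f$ be piecewise-smooth of index $m<r$, and let $n_j$ be as in Theorem 4.1. Then $s_p^*=m+1/p$ and, almost surely,*
$$
\hat s(j,n_j)=s_p^*+O(1/j),\qquad \hat s(j(n),n)=s_p^*+O(1/\log n).
$$

*Proof.* The value of $s_p^*$ comes from Corollary 3.2. Take $t\in(m+1/p,r)$ in (4.3). Almost surely both $e_j$ and $e_j^*$ are $o(2^{-j(m+1/2)})$. By (3.3), for all large $j$,
$$
C_1/2\le2^{j(m+1/2)}\|\hat\beta_{j\cdot}(n)\|_p\le2C_2
$$
whenever $n=n_j$ or $j(n)=j$. Taking logarithms and dividing by $j$ gives both formulas. □
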